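\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hup}{\tilde{H}^{\uparrow}_{\alpha}}
\newcommand{\Hdown}{\tilde{H}^{\downarrow}_{\alpha}}

\title{A direct proof of approximate entropy accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate entropy accumulation theorem of Marwah and Dupuis bounds the smooth min-entropy produced by a sequence of finite-dimensional channels, each $\epsilon$-close in diamond norm to a channel obeying Markov chain conditions. We give a short proof of this theorem, with its original constants and for its whole range of parameters. The proof is a single induction on the R\'enyi entropy of the real state. It uses no auxiliary process, no smooth max-relative entropy and no channel divergence. It also needs less: one Markov chain condition per round, and no approximation of the memory that a round passes on. For output registers of fixed dimension, a small refinement lowers the entropy loss per round from $O(\epsilon^{1/24})$ to $\epsilon\log\frac1\epsilon+O(\epsilon)$ in the limit of many rounds, and this leading term is optimal.
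\end{abstract}

\tableofcontents

\section{Introduction}

The security of a quantum cryptographic protocol is often established by bounding a smooth min-entropy from below. For protocols which run in rounds, the usual tool is the entropy accumulation theorem (EAT) \cite{DFR20}. In its setting, channels $\cM_k:R_{k-1}\to R_kA_kB_k$ act one after another on a memory, which may initially be entangled with an adversary's register $E$. Round $k$ emits a secret $A_k$ and side information $B_k$. If the Markov chains $A_1^{k-1}\leftrightarrow B_1^{k-1}E\leftrightarrow B_k$ hold, then the smooth min-entropy of $A_1^n$ given $B_1^nE$ is at least the sum of the worst-case von Neumann entropies of the rounds, up to $O(\sqrt n)$.

An imperfect device will not satisfy these Markov chains exactly. Marwah and Dupuis \cite[Theorem 5.1]{MD23} showed that entropy still accumulates when each $\cM_k$ is only $\epsilon$-close in diamond norm to a channel $\cM'_k$ satisfying suitable Markov chain conditions. For fixed dimensions $|A|$ and $|B|$, the cost is $O(\epsilon^{1/24})$ per round, and the smoothing parameter can be chosen freely. The difficulty is that for $n\gg1/\epsilon$ the outputs of the two processes can be almost orthogonal.

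Their proof compares the real process with an auxiliary one, made of the mixed channels $(1-\delta)\cM'_k+\delta\cM_k$. They estimate the sharp R\'enyi divergence of \cite{FF21} between nearby states, lift the estimate to channels, and chain it to bound the smooth max-relative entropy between the two processes. An entropic triangle inequality then moves the problem to the auxiliary process. That process is split into $2^n$ branches, and chain rules are applied along each branch.

We show that the comparison of processes can be dropped. Let $\alpha>1$ be close to $1$, let $\alpha'=\frac{\alpha-1}{\alpha}$, and consider the exponentiated R\'enyi entropy $Q=2^{-\alpha'\Hup}$. As a function of the unnormalised state, $Q$ is monotone, homogeneous and subadditive. Closeness in diamond norm gives a \emph{channel} $\cN_k$ such that
\begin{align}
    \cM_k(\rho^{(k-1)})\leq\cM'_k(\rho^{(k-1)})+\epsilon\,\cN_k(\rho^{(k-1)}),
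    \label{eq:intro_dom}
\end{align}
where $\rho^{(k-1)}$ is the real state before round $k$. The first term on the right is an ordinary EAT round, which adds some entropy $\bar h_k$. In the second term the earlier outputs are untouched, because $\cN_k$ acts only on the memory. It can therefore remove at most $\log(|A||B|^2)$ bits of entropy, however many have been accumulated. Applying $Q$ to Eq.~\ref{eq:intro_dom} gives
\begin{align}
    Q_k\leq\Big(2^{-\alpha'\bar h_k}+\epsilon\,(|A||B|^2)^{\alpha'}\Big)Q_{k-1}
    \label{eq:intro_rec}
\end{align}
for the values $Q_k$ of the real state after $k$ rounds. Iterating this inequality proves Theorem~\ref{th:direct}, and a comparison of constants gives the theorem of \cite{MD23} as stated there (Theorem~\ref{th:MD}). We prove both single-round bounds used in Eq.~\ref{eq:intro_rec}, and assume neither EAT nor any result of \cite{MD23}. In Appendix~\ref{sec:optimal}, we refine the same step to reach an asymptotic loss of $\epsilon\log\frac1\epsilon+O(\epsilon)$ per round for fixed $|A|$ and $|B|$. The weak dependence on $\epsilon$ was one of the limitations raised in \cite[Sec.~5.5]{MD23}.

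The individual ingredients are known. The decomposition in Eq.~\ref{eq:intro_dom} comes from Watrous's semidefinite program \cite{Wat09}, and Gour and Winter \cite{GW19} used this form of the diamond norm to prove continuity of channel resource measures. The quantity $Q$ is an operator-valued Schatten norm \cite{DJKR06}, and its triangle inequality has been used for continuity bounds on states \cite{BG22,BCGM23}. The bound for a Markov round is the variant in \cite[Appendix C]{MD23} of the chain rule \cite[Corollary 3.5]{DFR20}, for which we give a shorter calculation; see \cite{WBF26} for a survey of such chain rules. Our contribution is to combine these inside the induction, where the error of a round is proportional to $Q_{k-1}$.

Two later works treat imperfect processes under other assumptions. The unstructured approximate EAT of \cite{MD24} needs only approximations of states, but its smoothing parameter depends on $\epsilon$, so it does not give Theorem~\ref{th:MD}. Arqand, Metger and Tan \cite{AMT24} subtract a penalty in each round, as we do, but they measure the imperfection by the R\'enyi mutual information of a leakage register. We know of no earlier proof of Theorem~\ref{th:MD} by a route other than that of \cite{MD23}.

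\section{Background and Notation}

All registers are finite-dimensional, $|A|$ is the dimension of $A$, and $A_1^k$ stands for $A_1\cdots A_k$. Logarithms are in base $2$. States have unit trace, and subscripts denote marginals. Identity operators and identity channels are usually left implicit. We write $P\ll S$ if the support of $P$ lies in that of $S$. Negative powers are taken on the support, and $P^0$ is the projector onto the support of $P$. The Markov chain $X\leftrightarrow Y\leftrightarrow B$ means that $I(X:B|Y)=0$.

The smooth min-entropy $H^{\eta}_{\min}(X|Y)_\rho$ is the largest $\lambda$ for which $\tilde\rho_{XY}\leq2^{-\lambda}\Id_X\otimes\tau_Y$ for some state $\tau_Y$ and some $\tilde\rho\geq0$ with $\tr\tilde\rho\leq1$ and $\|\sqrt{\rho}\sqrt{\tilde\rho}\|_1^2\geq1-\eta^2$. For a channel $\cE:R\to AB$, let
\begin{align}
    h(\cE):=\inf_{\omega_{R\tilde R}}H(A|B\tilde R)_{\cE(\omega)}\leq\log|A|,
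\end{align}
where the infimum runs over all reference registers $\tilde R$ and states $\omega$. By purification and strong subadditivity, it is enough to take $\tilde R$ isomorphic to $R$.

Throughout, we take $1<\alpha<1+\frac{1}{\log(1+2|A|)}$ and set
\begin{align}
    \alpha':=\frac{\alpha-1}{\alpha},\qquad v:=(\alpha-1)\log^2(1+2|A|),\qquad D:=(|A||B|)^{2\alpha'}.
\end{align}
In particular $\alpha<2$, so $x\mapsto x^{\alpha-1}$ is operator monotone. For positive semidefinite $P$ and $S$, let
\begin{align}
    \Psi(P\|S):=\tr\Big[\big(S^{-\alpha'/2}PS^{-\alpha'/2}\big)^{\alpha}\Big]
\end{align}
if $P\ll S$, and $\Psi(P\|S):=\infty$ otherwise. Note that $\Psi(tP\|tS)=t\,\Psi(P\|S)$ for $t>0$. For $P_{XY}\geq0$, define
\begin{align}
    Q(X|Y)_P:=\inf_{\tau_Y}\Psi(P_{XY}\|\tau_Y)^{1/\alpha},
\end{align}
where $\tau_Y$ runs over states and stands for $\Id_X\otimes\tau_Y$ inside $\Psi$. The sandwiched R\'enyi conditional entropies of a state $\rho_{XY}$ are given by
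\begin{align}
    Q(X|Y)_\rho=2^{-\alpha'\Hup(X|Y)_\rho},\qquad\Psi(\rho_{XY}\|\rho_Y)=2^{(1-\alpha)\Hdown(X|Y)_\rho}.
\end{align}

We use four standard facts. The first three also underlie the proof in \cite{MD23}.

\begin{fact}[\cite{FL13,Bei13}]\label{fact:dpi}
    $\Psi$ is jointly convex, and it does not increase when the same channel is applied to both arguments.
\end{fact}

\begin{fact}[{\cite[Lemmas B.9 and B.10]{DFR20}, after \cite{TCR09}}]\label{fact:renyi}
    Let $g_0(x):=-\log(1-\sqrt{1-x^2})$. For all states $\rho$ and all $\eta\in(0,1)$,
    \begin{align*}
        \Hdown(A|Y)_\rho\geq H(A|Y)_\rho-v,\qquad H^{\eta}_{\min}(X|Y)_\rho\geq\Hup(X|Y)_\rho-\frac{g_0(\eta)}{\alpha-1}.
    \end{align*}
\end{fact}

\begin{fact}[\cite{HJPW04}]\label{fact:markov}
    If a state $\sigma_{XYB}$ satisfies $X\leftrightarrow Y\leftrightarrow B$, then there is a decomposition $Y=\bigoplus_jY_j\otimes Y'_j$ such that $\sigma_{XYB}=\bigoplus_j\lambda_j\otimes\kappa_j$, where $\lambda_j\geq0$ acts on $XY_j$ and $\kappa_j$ is a state on $Y'_jB$.
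\end{fact}

\begin{fact}[{\cite[Sec.~4]{Wat09}}]\label{fact:sdp}
    Let $J(\Phi):=\sum_{i,j}\Phi(|i\rangle\langle j|)\otimes|i\rangle\langle j|$ be the Choi operator of a linear map $\Phi$. For channels $\cE,\cE':R\to C$,
    \begin{align*}
        \tfrac12\|\cE-\cE'\|_\diamond=\min\big\{\|\tr_CZ\|_\infty:\ Z\geq0,\ Z\geq J(\cE-\cE')\big\}.
    \end{align*}
\end{fact}

\section{Triangle inequality for the exponentiated R\'enyi entropy}

The following lemma lets us apply $Q$ to an operator inequality term by term. It is a known property of the norm behind $Q$ \cite{DJKR06,BG22}, and it follows directly from joint convexity.

\begin{lemma}\label{lemm:triangle}
    Let $\epsilon\geq0$, and let $P,P_1,P_2\geq0$ be operators on $XY$ with $P\leq P_1+\epsilon P_2$. Then
    \begin{align*}
        Q(X|Y)_P\leq Q(X|Y)_{P_1}+\epsilon\,Q(X|Y)_{P_2}.
    \end{align*}
\end{lemma}
\begin{proof}
    For $i=1,2$, take $q_i>Q(X|Y)_{P_i}$ and a state $\tau_i$ on $Y$ with $\Psi(P_i/q_i\|\tau_i)\leq1$. Put $q:=q_1+\epsilon q_2$ and $\tau:=(q_1\tau_1+\epsilon q_2\tau_2)/q$. Then
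    \begin{align*}
        \Psi(P/q\|\tau)\leq\Psi\big((P_1+\epsilon P_2)/q\,\|\,\tau\big)\leq\frac{q_1}{q}\Psi(P_1/q_1\|\tau_1)+\frac{\epsilon q_2}{q}\Psi(P_2/q_2\|\tau_2)\leq1,
    \end{align*}
    where the first step is the monotonicity of $W\mapsto\tr W^\alpha$ and the second is Fact~\ref{fact:dpi}. Hence $Q(X|Y)_P\leq q$. Now let each $q_i$ decrease to $Q(X|Y)_{P_i}$.
\end{proof}

\section{Approximate entropy accumulation}

For $1\leq k\leq n$, let $\cM_k:R_{k-1}\to R_kA_kB_k$ be channels with $|A_k|=|A|$ and $|B_k|=|B|$. Given a state $\rho^{(0)}_{R_0E}$, define
\begin{align}
    \rho^{(k)}:=\cM_k\circ\cdots\circ\cM_1(\rho^{(0)}),\qquad\rho_{A_1^nB_1^nE}:=\tr_{R_n}\rho^{(n)}.
\end{align}
Our goal is the following theorem. In comparing it with the original, note that $D=4^{\frac{\alpha-1}{\alpha}\log(|A||B|)}$.

\begin{theorem}[{\cite[Theorem 5.1]{MD23}}]\label{th:MD}
    Suppose that there are channels $\cM'_k:R_{k-1}\to R_kA_kB_k$ such that, for every $k$,
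    \begin{enumerate}
        \item $\frac12\|\cM_k-\cM'_k\|_\diamond\leq\epsilon$, and
        \item $A_1^{k-1}\leftrightarrow B_1^{k-1}E\leftrightarrow B_k$ holds in $\cM'_k\circ\Phi_{k-1}\circ\cdots\circ\Phi_1(\rho^{(0)})$ for all choices of $\Phi_i\in\{\cM_i,\cM'_i\}$.
    \end{enumerate}
    Let $\delta,\epsilon_1,\epsilon_2\in(0,1)$ with $\epsilon_1+\epsilon_2<1$, let $1<\alpha<1+\frac1{\log(1+2|A|)}$ and let $\beta>1$. Then
    \begin{align}
        H^{\epsilon_1+\epsilon_2}_{\min}(A_1^n|B_1^nE)_\rho\geq{}&\sum_{k=1}^n\inf_{\omega_{R_{k-1}\tilde R}}H(A_k|B_k\tilde R)_{\cM'_k(\omega)}-n(\alpha-1)\log^2(1+2|A|)\nonumber\\
        &-\frac{\alpha n}{\alpha-1}\Big(\log\big(1+\delta(D-1)\big)+z_\beta(\epsilon,\delta)\Big)\nonumber\\
        &-\frac1{\alpha-1}\Big(g_1(\epsilon_2,\epsilon_1)+\frac{\alpha\,g_0(\epsilon_1)}{\beta-1}\Big),
    \end{align}
    where $g_1(x,y):=g_0(x)-\log(1-y^2)$ and, with $s:=\sqrt{(1-\delta)\epsilon}$,
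    \begin{align}
        z_\beta(\epsilon,\delta):=\frac{\beta+1}{\beta-1}\log\Big((1+s)^{\frac{\beta}{\beta+1}}+\big(s/\delta^\beta\big)^{\frac1{\beta+1}}\Big).
    \end{align}
\end{theorem}

The parameters $\delta$, $\beta$ and $\epsilon_1$ belong to the auxiliary process and play no part in our argument. What the induction gives is the following stronger statement. It asks for one Markov chain in round $k$ in place of $2^{k-1}$, and its approximating channels do not output a memory.

\begin{theorem}\label{th:direct}
    Let $\cE_k:=\tr_{R_k}\circ\cM_k$. Suppose that there are channels $\cE'_k:R_{k-1}\to A_kB_k$ such that, for every $k$,
    \begin{enumerate}
        \item $\frac12\|\cE_k-\cE'_k\|_\diamond\leq\epsilon$, and
        \item $A_1^{k-1}\leftrightarrow B_1^{k-1}E\leftrightarrow B_k$ holds in $\cE'_k(\rho^{(k-1)})$.
    \end{enumerate}
    Then, for $\eta\in(0,1)$ and $1<\alpha<1+\frac1{\log(1+2|A|)}$,
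    \begin{align}
        H^{\eta}_{\min}(A_1^n|B_1^nE)_\rho\geq\sum_{k=1}^nh(\cE'_k)-nv-\frac{\alpha n}{\alpha-1}\log\min\{1+\epsilon D,\,D\}-\frac{g_0(\eta)}{\alpha-1}.
    \end{align}
\end{theorem}

The next two subsections justify Eq.~\ref{eq:intro_dom} and bound its two terms. Both theorems are then proved in Sec.~\ref{sec:proof}.

\subsection{Decomposing two nearby channels}

We use Fact~\ref{fact:sdp} in the following form (compare \cite{GW19}).

\begin{lemma}\label{lemm:decomp}
    If channels $\cE,\cE':R\to C$ satisfy $\frac12\|\cE-\cE'\|_\diamond\leq\epsilon$, then there are channels $\cN,\cN':R\to C$ with $\cE+\epsilon\cN'=\cE'+\epsilon\cN$.
\end{lemma}
\begin{proof}
    The case $\epsilon=0$ is trivial. Otherwise take an optimal $Z$ in Fact~\ref{fact:sdp}. After adding the positive semidefinite operator $\frac{\Id_C}{|C|}\otimes(\epsilon\Id_R-\tr_CZ)$ to it, we have $\tr_CZ=\epsilon\Id_R$. Since $\tr_CJ(\cE-\cE')=0$, both $Z/\epsilon$ and $(Z-J(\cE-\cE'))/\epsilon$ are positive semidefinite with partial trace $\Id_R$. They are the Choi operators of the required channels $\cN$ and $\cN'$.
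\end{proof}

\subsection{Entropy bounds for a single round}

An arbitrary round removes at most $\log(|A||B|^2)$ bits of entropy. This is a standard dimension bound (see \cite[Appendix D]{MD23} and the references there).

\begin{lemma}[Arbitrary round]\label{lemm:any}
    Every state $\theta_{XAYB}$ satisfies
    \begin{align*}
        Q(XA|YB)_\theta\leq(|A||B|^2)^{\alpha'}\,Q(X|Y)_\theta.
    \end{align*}
\end{lemma}
\begin{proof}
    Take a state $\tau_Y$ with $\theta_{XY}\ll\tau_Y$, and put $W:=\tau_Y^{-\alpha'/2}\theta\,\tau_Y^{-\alpha'/2}$ and $d:=|A||B|$. The average of $UWU^\dagger$ over the $d^2$ Weyl unitaries on $AB$ is $W_{XY}\otimes\Id_{AB}/d$. One of these unitaries is the identity, so $W\leq d\,W_{XY}\otimes\Id_{AB}$. By operator monotonicity,
    \begin{align*}
        \tr W^\alpha\leq d^{\alpha-1}\tr\big(W\,W_{XY}^{\alpha-1}\big)=d^{\alpha-1}\Psi(\theta_{XY}\|\tau_Y).
    \end{align*}
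    Also $Q(XA|YB)^\alpha_\theta\leq\Psi(\theta\|\tau_Y\otimes\Id_B/|B|)=|B|^{\alpha-1}\tr W^\alpha$. Combine the two bounds and take the infimum over $\tau_Y$.
\end{proof}

A round which satisfies the Markov chain adds entropy. In the proof below, the idea of reweighting the input is from \cite{DFR20}, and the reference state $\hat\tau$ is the one used in \cite[Appendix C]{MD23}. Writing down the reweighting operator $F$ explicitly lets us avoid conditional states.

\begin{lemma}[Markov round]\label{lemm:markov}
    Let $\rho_{XYR}$ be a state and $\cE:R\to AB$ a channel such that $\sigma:=\cE(\rho)$ satisfies $X\leftrightarrow Y\leftrightarrow B$. Then
    \begin{align*}
        Q(XA|YB)_\sigma\leq2^{-\alpha'(h(\cE)-v)}\,Q(X|Y)_\rho.
    \end{align*}
\end{lemma}
\begin{proof}
    Write $\sigma_{XYB}=\bigoplus_j\lambda_j\otimes\kappa_j$ as in Fact~\ref{fact:markov}, and take a state $\tau_Y$ with $\rho_{XY}\ll\tau_Y$. The channel on $Y$ which measures $j$ and discards $Y'_j$ maps $\rho_{XY}=\sigma_{XY}$ to $\bigoplus_j\lambda_j$. It maps $\tau_Y$ to a state $\bigoplus_j\tau_j$ with $\lambda_j\ll\tau_j$. For $G_j:=\tau_j^{-\alpha'/2}\lambda_j\tau_j^{-\alpha'/2}$, data processing gives
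    \begin{align}
        0<N:=\sum_j\tr G_j^\alpha\leq\Psi(\rho_{XY}\|\tau_Y).
        \label{eq:N}
    \end{align}
    Define a state on $YB$ and an operator on $XY$ by
    \begin{align*}
        \hat\tau:=\bigoplus_j\tau_j\otimes\kappa_j,\qquad F:=\bigoplus_jG_j^{(\alpha-1)/2}\tau_j^{-\alpha'/2}\otimes\Id_{Y'_j}.
    \end{align*}
    Then $\sigma\ll\hat\tau$. Let $\nu:=F\sigma F^\dagger$. Its marginal is $\nu_{XYB}=\bigoplus_jG_j^\alpha\otimes\kappa_j$, which has trace $N$. Since $F$ acts only on $XY$, we have $\nu=\cE(F\rho F^\dagger)$, so $\nu/N$ is an output state of $\cE$ with reference register $XY$.

    Next, $\alpha\alpha'=\alpha-1$ gives
    \begin{align*}
        \nu_{XYB}^{-\alpha'/2}F=\bigoplus_jG_j^0\,\tau_j^{-\alpha'/2}\otimes\kappa_j^{-\alpha'/2}=\Pi\,\hat\tau^{-\alpha'/2},\qquad\text{where }\Pi:=\bigoplus_jG_j^0\otimes\Id_{Y'_j}.
    \end{align*}
    The operator $W:=\hat\tau^{-\alpha'/2}\sigma\,\hat\tau^{-\alpha'/2}$ satisfies $\Pi W\Pi=W$, because its marginal $W_{XYB}=\bigoplus_jG_j\otimes\kappa_j^{1/\alpha}$ is supported in $\Pi$. Therefore $\nu_{XYB}^{-\alpha'/2}\,\nu\,\nu_{XYB}^{-\alpha'/2}=W$, and
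    \begin{align*}
        Q(XA|YB)_\sigma^\alpha\leq\Psi(\sigma\|\hat\tau)=\Psi(\nu\|\nu_{XYB})=N\,2^{(1-\alpha)\Hdown(A|BXY)_{\nu/N}}\leq N\,2^{(1-\alpha)(h(\cE)-v)},
    \end{align*}
    where the last step uses Fact~\ref{fact:renyi} and the definition of $h(\cE)$. Insert Eq.~\ref{eq:N} and take the infimum over $\tau_Y$.
\end{proof}

\subsection{Proof of the two theorems}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:direct}]
    Let $Q_k:=Q(A_1^k|B_1^kE)_{\rho^{(k)}}$, so that $Q_0^\alpha\leq\Psi(\rho_E\|\rho_E)=1$. Let $u_k:=2^{-\alpha'(h(\cE'_k)-v)}$. Since $h(\cE'_k)\leq\log|A|$, we have $u_k\geq|A|^{-\alpha'}$, and hence
    \begin{align}
        (|A||B|^2)^{\alpha'}=D\,|A|^{-\alpha'}\leq D\,u_k.
        \label{eq:Du}
    \end{align}
    Fix $k$, and write $X=A_1^{k-1}$ and $Y=B_1^{k-1}E$. Take the channels $\cN,\cN'$ given by Lemma~\ref{lemm:decomp} for $\cE_k$ and $\cE'_k$. Let $\sigma$, $\theta$ and $\theta'$ be the outputs of $\cE'_k$, $\cN$ and $\cN'$ on the input $\rho^{(k-1)}$. These three states have the same marginal $\rho^{(k-1)}_{XY}$, and
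    \begin{align}
        \rho^{(k)}_{XA_kYB_k}+\epsilon\theta'=\sigma+\epsilon\theta.
        \label{eq:decomp}
    \end{align}
    As $\theta'\geq0$, we obtain
    \begin{align*}
        Q_k&\leq Q(XA_k|YB_k)_\sigma+\epsilon\,Q(XA_k|YB_k)_\theta\\
        &\leq u_kQ_{k-1}+\epsilon\,(|A||B|^2)^{\alpha'}Q_{k-1}\\
        &\leq(1+\epsilon D)\,u_kQ_{k-1},
    \end{align*}
    using Lemma~\ref{lemm:triangle} in the first line, Lemmas~\ref{lemm:markov} and~\ref{lemm:any} in the second, and Eq.~\ref{eq:Du} in the third. Lemma~\ref{lemm:any} applied to the real state, with Eq.~\ref{eq:Du}, also gives $Q_k\leq D\,u_kQ_{k-1}$. Thus $Q_n\leq\min\{1+\epsilon D,D\}^n\prod_ku_k$, that is,
    \begin{align*}
        \Hup(A_1^n|B_1^nE)_\rho\geq\sum_{k=1}^nh(\cE'_k)-nv-\frac{n}{\alpha'}\log\min\{1+\epsilon D,\,D\}.
    \end{align*}
    The second inequality of Fact~\ref{fact:renyi} completes the proof.
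\end{proof}

It remains to compare constants.

\begin{proof}[Proof of Theorem~\ref{th:MD}]
    We may assume $\epsilon\leq1$, since the first hypothesis always holds with $\epsilon=1$ and $z_\beta$ increases with $\epsilon$. The channels $\cE'_k:=\tr_{R_k}\circ\cM'_k$ satisfy the hypotheses of Theorem~\ref{th:direct}: a partial trace does not increase the diamond norm, and we can choose $\Phi_i=\cM_i$ for all $i$. We apply that theorem with $\eta=\epsilon_2$. Since $H_{\min}^{\epsilon_1+\epsilon_2}\geq H_{\min}^{\epsilon_2}$, $g_1(\epsilon_2,\epsilon_1)\geq g_0(\epsilon_2)$ and $g_0(\epsilon_1)\geq0$, it suffices to show that
    \begin{align}
        \min\{1+\epsilon D,\,D\}\leq\big(1+\delta(D-1)\big)\,2^{z_\beta(\epsilon,\delta)}.
        \label{eq:scalar}
    \end{align}
    Bounding the minimum by a weighted average and then using $\delta D\leq1+\delta(D-1)$, we get
    \begin{align*}
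        \min\{1+\epsilon D,\,D\}&\leq(1-\delta)(1+\epsilon D)+\delta D\\
        &=1+\delta(D-1)+s^2D\leq\big(1+\delta(D-1)\big)\big(1+s^2/\delta\big).
    \end{align*}
    On the other hand, $(a+b)^p\geq a^p+b^p$ for $a,b\geq0$ and $p=\frac{\beta+1}{\beta-1}>1$, so
    \begin{align*}
        2^{z_\beta(\epsilon,\delta)}\geq(1+s)^{\frac\beta{\beta-1}}+\frac1\delta\Big(\frac s\delta\Big)^{\frac1{\beta-1}}.
    \end{align*}
    If $s\leq\delta$, the right-hand side is at least $1+s\geq1+s^2/\delta$. If $s>\delta$, it is at least $1+1/\delta\geq1+s^2/\delta$, because $s\leq1$. This proves Eq.~\ref{eq:scalar}.
\end{proof}

\subsection{Limitations and further improvements}

The proof discarded the term $\epsilon\theta'$ in Eq.~\ref{eq:decomp}. Appendix~\ref{sec:optimal} keeps it and obtains the optimal leading dependence on $\epsilon$. Our bounds still depend on $|B|$, and some such dependence is necessary \cite[Appendix E]{MD23}.

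Although the output memory $R_k$ has left the approximation hypothesis, the approximation must still hold for every input on $R_{k-1}$. This is what makes $\cN$ a channel, and so gives $\theta$ the correct marginal on the earlier registers. For this reason the argument does not cover the results of \cite[Sec.~4]{MD23} and \cite{MD24}, which assume only closeness of states. We have also not treated the variant with testing in \cite[Sec.~5.4]{MD23}.

\appendix
\section*{APPENDIX}
\addcontentsline{toc}{section}{APPENDIX}

\section{The optimal leading dependence on the approximation parameter}
\label{sec:optimal}

This appendix is not needed for Theorem~\ref{th:MD}. Using both sides of Eq.~\ref{eq:decomp} is the idea behind the Alicki--Fannes--Winter bound \cite{AF04,Win16}. We follow its R\'enyi versions \cite{MD22,BCGM23}.

\begin{theorem}\label{th:optimal}
    Assume the hypotheses of Theorem~\ref{th:direct} with $0<\epsilon\leq1$, and let $\eta\in(0,1)$. Then
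    \begin{align*}
        H^{\eta}_{\min}(A_1^n|B_1^nE)_\rho\geq\sum_{k=1}^nh(\cE'_k)-n\,\ell(\epsilon)-c\sqrt n,
    \end{align*}
    where $c$ depends only on $|A|$, $|B|$ and $\eta$, and
    \begin{align*}
        \ell(\epsilon):=2\epsilon\log(|A||B|)+(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon.
    \end{align*}
\end{theorem}
\begin{proof}
    We keep the notation of the proof of Theorem~\ref{th:direct}, and abbreviate $Q(XA_k|YB_k)_P$ to $Q(P)$. For $V,W\geq0$, operator monotonicity gives
    \begin{align*}
        \tr(V+W)^\alpha=\tr V(V+W)^{\alpha-1}+\tr W(V+W)^{\alpha-1}\geq\tr V^\alpha+\tr W^\alpha.
    \end{align*}
    Hence $Q(P+P')^\alpha\geq Q(P)^\alpha+Q(P')^\alpha$ for $P,P'\geq0$. Moreover, tracing out $A_kB_k$ shows that every state $\tau_{YB_k}$ satisfies
    \begin{align*}
        \Psi(\theta'\|\tau_{YB_k})\geq\Psi\big(\theta'_{XY}\,\big\|\,|A|\tau_Y\big)\geq|A|^{1-\alpha}Q_{k-1}^\alpha,
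    \end{align*}
    so $Q(\theta')\geq|A|^{-\alpha'}Q_{k-1}$. Put $t:=\epsilon|A|^{-\alpha'}/u_k\leq\epsilon$. Apply these two observations to the left-hand side of Eq.~\ref{eq:decomp}, and Lemmas~\ref{lemm:triangle}, \ref{lemm:any} and~\ref{lemm:markov} to its right-hand side. This yields
    \begin{align*}
        Q_k^\alpha+t^\alpha(u_kQ_{k-1})^\alpha\leq(1+tD)^\alpha(u_kQ_{k-1})^\alpha.
    \end{align*}
    Since $D\geq1$, the function $(1+tD)^\alpha-t^\alpha$ increases with $t$. Therefore $Q_k^\alpha\leq\phi(\alpha)(u_kQ_{k-1})^\alpha$, where
    \begin{align*}
        \phi(\alpha):=\big(1+\epsilon(|A||B|)^{2(\alpha-1)/\alpha}\big)^\alpha-\epsilon^\alpha.
    \end{align*}
    Iterating and using Fact~\ref{fact:renyi}, we find
    \begin{align}
        H^{\eta}_{\min}(A_1^n|B_1^nE)_\rho\geq\sum_{k=1}^nh(\cE'_k)-nv-n\,\frac{\log\phi(\alpha)}{\alpha-1}-\frac{g_0(\eta)}{\alpha-1}.
        \label{eq:sharp}
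    \end{align}
    We have $\phi(1)=1$ and $\phi'(1)=\ell(\epsilon)\ln2$. The first term of $\phi$ is smooth in $(\alpha,\epsilon)\in[1,2]\times[0,1]$, and $-\epsilon^\alpha$ is concave in $\alpha$. So $\phi''$ is bounded above on $[1,2]$ by a constant depending only on $|A||B|$. By Taylor's theorem,
    \begin{align*}
        \log\phi(\alpha)\leq\frac{\phi(\alpha)-1}{\ln2}\leq(\alpha-1)\,\ell(\epsilon)+c'(\alpha-1)^2
    \end{align*}
    with $c'$ depending only on $|A||B|$. Choosing $\alpha=1+\frac{1}{2\sqrt n\log(1+2|A|)}$ in Eq.~\ref{eq:sharp} proves the claim.
\end{proof}

For fixed dimensions, $\ell(\epsilon)=\epsilon\log\frac1\epsilon+O(\epsilon)$. To see that the leading term cannot be reduced, let the $A_k$ be qubits and let all other registers be trivial. Let $\cM_k$ prepare $|0\rangle\langle0|$, and let $\cM'_k$ prepare $(1-\epsilon)|0\rangle\langle0|+\epsilon|1\rangle\langle1|$. The hypotheses of Theorems~\ref{th:MD} and~\ref{th:direct} hold, and $h(\cM'_k)\geq\epsilon\log\frac1\epsilon$. However, every $\tilde\rho$ allowed in the smoothing has $\langle0^n|\tilde\rho|0^n\rangle\geq1-\eta^2$, so $H^\eta_{\min}(A_1^n)_\rho\leq\log\frac1{1-\eta^2}$ for all $n$. The loss per round is therefore at least $\epsilon\log\frac1\epsilon$ as $n\to\infty$.

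\end{document}
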